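# Exact Risk Analysis of Alternating Markov Games: The Two Comparison Errors Add

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax Q-learning, comparison systems, minimax risk, alternating Markov games.

## Summary

Minimax Q-learning lies between two single-agent comparison systems, each obtained by freezing one player at an optimal policy. This paper asks whether estimating the value of the game is only as hard as the harder of these two problems, or whether their difficulties accumulate. We show that the minimax risks add, with leading constant exactly one.

## Contribution(s)

1. We determine the minimax risk, including its leading constant, of estimating the value of discounted and episodic alternating Markov games.
   **Context:** Existing bounds for such games match up to logarithmic factors (Sidford et al., 2020; Cui & Yang, 2021). Those works also learn policies. Our results concern the value of the initial state, with all state-action triples sampled equally, in the regimes of Assumption 1.
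2. We prove that this risk is the sum of the risks of the two single-agent problems. An adversary with as many actions as the user therefore multiplies the required sample size by four.
   **Context:** Upper bounds through single-agent problems are known (Zhang et al., 2020; Jeong & Lee, 2025). The main new step is a lower bound in which both comparison errors are unavoidable on the same data.
3. We find the sharp sample threshold for deciding whether a long game is favorable or unfavorable.
   **Context:** The threshold does not depend on the number of states.

## Abstract

Let $H=1/(1-\gamma)$, and suppose that each state-action triple of an alternating zero-sum Markov game is sampled $n$ times. When both players have at least two actions, $1\ll\ln|\mathcal S|\ll H$, and $n$ is large, the minimax error for the value of the game is asymptotic to

$$\frac{\sqrt\pi}{4}\,\frac{H^{3/2}}{\sqrt n}\Big(\sqrt{2\ln|\mathcal S\times\mathcal A|}+\sqrt{2\ln|\mathcal S\times\mathcal B|}\Big).$$

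For $T$-round games with arbitrarily many states, it is asymptotic to $\frac{T^{3/2}}{3\sqrt n}\big(\sqrt{2\ln|\mathcal A|}+\sqrt{2\ln|\mathcal B|}\big)$. In both formulas, the two summands are the minimax errors of the two single-agent problems.

## 1 Introduction

Zero-sum Markov games (Shapley, 1953) extend Markov decision processes (MDPs) by adding an opponent, and minimax Q-learning (MQL) is their basic learning algorithm (Littman, 1994). Jeong & Lee (2025) analyze MQL and its Boltzmann variant by enclosing them between two iterations. In the upper iteration, the adversary is frozen at its optimal policy, and the user's maximization causes overestimation. In the lower iteration, the user is frozen, and the adversary's minimization causes underestimation. Their final bound adds the errors of the two iterations.

This addition looks like an artifact of the proof. A number between two others is no farther from the truth than the worse of the two. Moreover, the usual lower bounds for games are inherited from MDPs, so they use only one player. One might thus expect a game to be exactly as hard as its harder comparison problem.

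We show that the addition is real. In an MDP, the selection bias has a known sign, and an estimator can remove half of its worst-case size. In a game, the same data can come from a bad position overestimated by the full upper error, or from a good position underestimated by the full lower error. No estimator can tell which.

The results are as follows:

- Theorem 1 gives a finite-sample bound for a shifted version of the empirical value.
- Theorem 2 shows that no estimator improves its leading constant, and Corollary 1 deduces the addition law.
- Theorem 3 gives the corresponding sharp threshold when the number of samples per triple is proportional to the length of the game.

## 2 Preliminaries and problem formulation

**Alternating Markov game.** The sets $\mathcal S,\mathcal A,\mathcal B$ are finite, with $|\mathcal A||\mathcal B|\ge2$. At state $s$, the user chooses $a$. The adversary sees $a$ and chooses $b$. The triple $z=(s,a,b)$ produces a state $s'\sim P(\cdot|z)$ and a reward $r(z,s')\in[-1,1]$. The optimal value satisfies

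$$V^*(s)=\max_a\min_b\sum_{s'}P(s'|z)\{r(z,s')+\gamma V^*(s')\}.\tag{1}$$

Let $\mu^*(s,a)$ attain the minimum and $\pi^*(s)$ the maximum. Any history-dependent policy earns at most $V^*$ against $\mu^*$, and $\pi^*$ earns at least $V^*$ against any adversary. The target is $v:=V^*(s_1)$ for a given initial state $s_1$.

In a *discounted* game, $\gamma\in[0,1)$ and $H:=1/(1-\gamma)$. In an *episodic* game, $\gamma=1$, the states form $T+1$ layers, each transition enters the next layer, and $V^*=0$ on the last layer.

**Minimax risk.** The data are $n$ independent transitions from each triple. The minimax risk is

$$\mathcal R(|\mathcal A|,|\mathcal B|):=\inf_{\tilde v}\sup_{P,r}\mathbb E|\tilde v-v|,$$

where $\tilde v$ ranges over all estimators. In the episodic case, we also take the supremum over all finite layered state spaces. The results hold whether or not $r$ is known.

**Empirical game.** Replacing $P$ by the empirical frequencies $\hat P$ in (1) gives the empirical value $\hat v$ at $s_1$. This is the value that MQL with suitably diminishing step-sizes reaches when it replays the data (Littman & Szepesvári, 1996).

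**Assumption 1.** *Asymptotic statements refer to any sequence of parameters in one of the following regimes:*

*(i) Discounted, with $|\mathcal S|\to\infty$, $\ln|\mathcal S|=o(H)$, and $H^3\ln|\mathcal S\times\mathcal A\times\mathcal B|=o(n)$.*

*(ii) Discounted, with $\gamma$ fixed, $|\mathcal S|\to\infty$, $\ln|\mathcal S|=o(\ln|\mathcal A\times\mathcal B|)$, and $\ln|\mathcal A\times\mathcal B|=o(n)$.*

*(iii) Episodic, with $T\to\infty$ and $T\ln|\mathcal A\times\mathcal B|=o(n)$.*

The action sets may be fixed or growing in (i) and (iii).

**Definition 1.** *For discounted games, let*

$$\Lambda:=\sum_{t\ge1}\gamma^{t-1}\sqrt t,\qquad \Delta_U:=\Lambda\sqrt{\frac{2\ln|\mathcal S\times\mathcal A|}{n}}\;\mathbf 1\{|\mathcal A|\ge2\}.$$

*For episodic games, let*

$$\Lambda:=\sum_{t=1}^T\sqrt t,\qquad \Delta_U:=\Lambda\sqrt{\frac{2\ln|\mathcal A|}{n}}.$$

*In both cases, $\Delta_L$ is obtained by replacing $\mathcal A$ with $\mathcal B$.*

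Note that $\Lambda\sim\frac{\sqrt\pi}{2}H^{3/2}$ as $H\to\infty$, and $\Lambda\sim\frac23T^{3/2}$ as $T\to\infty$. We write KL for relative entropy, kl for its Bernoulli version, and TV for total variation distance. Pinsker's inequality is used in the form $|\mathbb E_Fg-\mathbb E_Gg|\le\sqrt{2\,\mathrm{KL}(F\|G)}$ for $|g|\le1$.

## 3 Finite-sample analysis of the empirical game

### 3.1 Overview of the upper bound

We enclose the empirical game between two empirical MDPs. In each, optimizing over the data can distort the law of the first $t$ rounds only by a relative entropy proportional to $t/n$. Applying Pinsker's inequality to each round separately produces the factor $\Lambda$.

### 3.2 Upper and lower comparison systems

Let $\hat v^U$ be the value at $s_1$ of the empirical MDP in which $b=\mu^*(s,a)$ and the user maximizes. Let $\hat v^L$ be the value when $a=\pi^*(s)$ and the adversary minimizes. These correspond to the fixed points, on the data, of the comparison iterations of Jeong & Lee (2025). Restricting a player cannot help that player, so

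$$\hat v^L\le\hat v\le\hat v^U.\tag{2}$$

The next propositions are stated for $\hat v^U-v$. They hold for $v-\hat v^L$ with the players exchanged, by the same proofs.

**Proposition 1.** *In every discounted game,*

$$\mathbb E(\hat v^U-v-\Delta_U)^+\le\frac{2\Lambda}{\sqrt n}+\frac{2H^3}{n}.$$

**Proposition 2.** *Consider an episodic game and an event $\mathcal E$ of positive probability determined by the data. There exist a random play with expected total reward $\mathbb E[\hat v^U|\mathcal E]$ and a history-dependent policy $\tilde\pi$ such that, for all $t\le T$,*

$$\mathrm{KL}(\hat{\mathsf M}_t\|\mathsf M_t)\le\frac{t\ln|\mathcal A|+\ln(1/\mathbb P(\mathcal E))}{n}.\tag{3}$$

*Here, $\hat{\mathsf M}_t$ is the law of the first $t$ rounds of that play, and $\mathsf M_t$ is their law under $(\tilde\pi,\mu^*)$ in the true game. Consequently, $\mathbb E(\hat v^U-v-\Delta_U)^+\le T/\sqrt n$.*

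The proofs are in Appendices A and B.

### 3.3 Finite-sample error bound for the centered estimator

**Theorem 1.** *The estimator $\tilde v:=\hat v-(\Delta_U-\Delta_L)/2$ satisfies, for every game and every $n\ge1$,*

$$\mathbb E|\tilde v-v|\le\frac{\Delta_U+\Delta_L}{2}+\begin{cases}4\Lambda/\sqrt n+4H^3/n&\text{(discounted)},\\ 2T/\sqrt n&\text{(episodic)}.\end{cases}$$

*Proof.* By (2),

$$|\tilde v-v|\le\tfrac12(\Delta_U+\Delta_L)+(\hat v^U-v-\Delta_U)^++(v-\hat v^L-\Delta_L)^+.$$

Take expectations and apply Propositions 1 and 2. □

The estimator does not use $\pi^*$ or $\mu^*$. Under Assumption 1, the remainder is $o(\Delta_U+\Delta_L)$.

## 4 Minimax analysis of arbitrary estimators

### 4.1 Overview of the lower bound

We build a subgame whose outcome is decided by one pivotal triple. If that triple is made slightly worse, it becomes one of many bad triples that the user could reach. If it is made slightly better, it becomes one of many good triples that the adversary could reach. The first change is hidden by the user's choices and the second by the adversary's. The two resulting games are therefore indistinguishable, and their values differ by the sum of the two changes. Chaining such subgames attains the factor $\Lambda$.

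### 4.2 Gadgets and pivots

**Definition 2.** *A gadget is a set of states with a root and designated exit states. Its other states have deterministic transitions, and every play from the root first reaches an exit state after the same number $d$ of rounds. Its inputs are the triples at exit states. Given real labels on the inputs, applying $\max_a\min_b$ recursively gives a label $f$ at the root.*

**Definition 3.** *Let $\zeta$ be a random labeling of the inputs of a function $f$ by $\{-1,0,+1\}$, with exactly one zero. Let $\zeta^\pm$ replace the zero by $\pm1$. We call $\zeta$ an $(m_U,m_L)$-pivot if:*

*(i) $f(\zeta^\pm)=\pm1$;*

*(ii) given $\zeta^-$, the position of the zero is uniform on a set of $m_U$ inputs;*

*(iii) given $\zeta^+$, it is uniform on a set of $m_L$ inputs.*

**Lemma 1.** *The maximum of $m$ inputs, the minimum of $m$ inputs, and the median of $2m-1$ inputs have pivots with parameters $(m,1)$, $(1,m)$, and $(m,m)$, respectively. If copies of one function on disjoint inputs are substituted into another, the parameters multiply coordinatewise.*

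In particular, a single exit state has an $(|\mathcal A|,|\mathcal B|)$-pivot.

**Lemma 2.** *Let $F_-,F_0,F_+$ be distributions with a common finite support. Each input independently emits an observation from the distribution indexed by its label. Let $\mathsf P_-,\mathsf P_0,\mathsf P_+$ be the laws of all observations under $\zeta^-,\zeta,\zeta^+$.*

*Fix $\eta>0$, and suppose that $m_U\to\infty$. If $\ln(F_0/F_-)$ has mean at most $(1-\eta)\ln m_U$ and variance $O(\ln m_U)$ under $F_0$, then $\mathrm{TV}(\mathsf P_0,\mathsf P_-)\to0$. The same holds with $m_L,F_+,\mathsf P_+$ in place of $m_U,F_-,\mathsf P_-$.*

Both lemmas are proved in Appendix C.

### 4.3 Chained games

Fix a gadget, an integer $K$, and $\lambda\in(0,1]$. Take copies of the gadget indexed by $(j,y)=(1,0)$ and by $(j,\pm1)$ for $2\le j\le K$. Add two absorbing states $(K+1,\pm1)$, which serve as their own roots. Every state of $(j,y)$ carries the sign $y$, and the reward of a transition is the sign of the state entered. Play starts at the root of $(1,0)$.

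Choose numbers $x_-\le x_0=0\le x_+$. An input of $(j,y)$ with label $c$ stays at its exit state with probability $1-\lambda$. Otherwise it leaves the gadget. Conditional on leaving, it enters the root of $(j+1,+1)$ with probability

$$p_{j,y}(c):=\frac12+\frac{y\sqrt{j-1}+x_c}{2\sqrt j},\tag{4}$$

and the root of $(j+1,-1)$ otherwise. For episodic games, we take $\lambda=1$ and replace the absorbing states by paths through the remaining layers.

Let $J_t\le K$ be the number of gadgets completed by the end of round $t$. Its law does not depend on the actions or the labels. Define

$$\Lambda':=\lambda^{-1/2}\sum_t\gamma^{t-1}\,\mathbb E\sqrt{J_t}.$$

**Proposition 3.** *Fix $K$ and $\eta\in(0,1/2)$. Suppose that the gadget has an $(m_U,m_L)$-pivot, with $m_Um_L\to\infty$ and $\ln(m_Um_L)=o(\lambda n)$. Then there are two priors on chained games whose data laws have total variation distance $o(1)$. Their games have values $v_-$ and $v_+$, respectively, where*

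$$v_+-v_-=(1+o(1))\sqrt{1-2\eta}\;\Lambda'\,\frac{\sqrt{2\ln m_U}+\sqrt{2\ln m_L}}{\sqrt n}.$$

The proof is in Appendix D.

### 4.4 Exact minimax risk

**Theorem 2.** *Under Assumption 1,*

$$\mathcal R(|\mathcal A|,|\mathcal B|)=(1+o(1))\,\frac{\Delta_U+\Delta_L}{2}.$$

*Proof sketch.* Theorem 1 gives the upper bound. For the lower bound, apply Proposition 3 to a sorting network in regime (i), a single state in regime (ii), and a complete game tree in regime (iii). Appendix E gives the full proof. □

**Corollary 1.** *In regimes (i) and (iii), if $|\mathcal A|,|\mathcal B|\ge2$, then*

$$\mathcal R(|\mathcal A|,|\mathcal B|)=(1+o(1))\big\{\mathcal R(|\mathcal A|,1)+\mathcal R(1,|\mathcal B|)\big\}.$$

*In all three regimes, the worst-case risk of the unshifted estimator $\hat v$ is $(1+o(1))\max(\Delta_U,\Delta_L)$.*

Thus, when $|\mathcal A|=|\mathcal B|$, the adversary doubles the minimax error and quadruples the sample size. In that case, the empirical value is asymptotically minimax without any correction. For an MDP, its error is twice the optimum.

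Theorem 2 also holds for discounted games under $n|\mathcal S\times\mathcal A\times\mathcal B|$ uniform i.i.d. observations. Indeed, for fixed $\eta\in(0,1)$, all counts lie in $(1\pm\eta)n$ except with probability at most $2|\mathcal S\times\mathcal A\times\mathcal B|e^{-\eta^2n/3}$, which is negligible in both bounds. The lower bound therefore applies to MQL and Boltzmann MQL under uniform sampling, for all step-sizes and temperatures.

The last result treats $n$ proportional to $T$. Call an episodic game *win-lose* if its only reward comes in round $T$ and lies in $\{0,1\}$. Fix $0<v_-<v_+<1$, $|\mathcal A|\ge2$, and $|\mathcal B|\ge1$. Let $q\in(v_-,v_+]$ and $c^*>0$ be the unique solution of

$$c^*\,\mathrm{kl}(q\|v_-)=\ln|\mathcal A|,\qquad c^*\,\mathrm{kl}(q\|v_+)=\ln|\mathcal B|.\tag{5}$$

**Theorem 3.** *Consider testing $v\le v_-$ against $v\ge v_+$ over all $T$-round win-lose games. Fix $\eta\in(0,1)$ and let $T\to\infty$. If $n\ge(1+\eta)c^*T$, thresholding $\hat v$ makes both worst-case error probabilities tend to zero. If $n\le(1-\eta)c^*T$, their sum is at least $1-o(1)$ for every test.*

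The proof is in Appendix F. For $|\mathcal B|=1$, the threshold is $c^*=\ln|\mathcal A|/\mathrm{kl}(v_+\|v_-)$. For $|\mathcal B|=|\mathcal A|$, the denominator becomes the Chernoff information. For nearby distributions, that is asymptotically one quarter of the relative entropy, which explains the factor four.

## 5 Numerical example

Let $v_-=0.4$, $v_+=0.6$, and $|\mathcal A|=2$. Without an adversary, (5) gives $c^*=\ln2/(0.2\ln1.5)\approx8.55$. With $|\mathcal B|=2$, it gives $q=1/2$ and $c^*=2\ln2/\ln(25/24)\approx33.96$. The ratio is already about $3.97$.

## 6 Related work

Lee (2023) and Jeong & Lee (2025) give finite-time upper bounds for MQL through comparison systems, and the latter paper prompted our question. For MDPs, Azar et al. (2013) established the $H^3$ sample complexity using self-loop instances, which our exit states resemble. Zurek & Chen (2026) recently sharpened the analysis of the empirical MDP by a bracketing method.

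Sidford et al. (2020) and Cui & Yang (2021) showed that turn-based games match MDPs up to logarithmic factors. Zhang et al. (2020) treated simultaneous games, also by comparison with single-agent problems. To our knowledge, the leading constant for games and the addition law have not been determined before.

Several of our tools have earlier sources:

- The barrier in Proposition 1 is an optimistic version of a KL-robust value function (Iyengar, 2005).
- Proposition 2 follows the information-theoretic view of selection bias of Russo & Zou (2016).
- The truncated second moment in Lemma 2 is standard in signal detection (Ingster & Suslina, 2003). Arias-Castro et al. (2008) found a related one-player threshold for a path hidden in a tree.
- On trees, $\zeta^\pm$ are the hard inputs of Saks & Wigderson (1986). Counting neighboring inputs from both sides resembles the adversary method of Ambainis (2002).
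- The chain (4) perturbs a martingale with prescribed absolute value (Protter & Sharpe, 1979).

Noisy minimax problems also appear in Garivier et al. (2016), who study adaptive action identification, and in Angel et al. (2026), who study the value of a tree with independent random payoffs.

## 7 Conclusion

The interval supplied by the two comparison systems cannot be shortened to first order by any estimator, in the regimes of Assumption 1. As a result, the minimax risk of an alternating game is the sum of two single-agent risks. We have not determined the constants for adaptive sampling, for simultaneous moves, or for discounted games with fixed action sets and $\ln|\mathcal S|$ of order $H$ or larger.

## References

M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983.

A. Ambainis. Quantum lower bounds by quantum arguments. *Journal of Computer and System Sciences*, 2002.

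O. Angel, G. Ray, and Y. Spinka. A noisy min-max game on trees. arXiv:2605.11539, 2026.

E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Q. Cui and L. F. Yang. Minimax sample complexity for turn-based stochastic game. *UAI*, 2021.

A. Garivier, E. Kaufmann, and W. M. Koolen. Maximin action identification: A new bandit framework for games. *COLT*, 2016.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

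N. Jeong and D. Lee. Finite-time analysis of minimax Q-learning. *Reinforcement Learning Journal*, 2025.

D. Lee. Finite-time analysis of minimax Q-learning for two-player zero-sum Markov games: Switching system approach. arXiv:2306.05700, 2023.

M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. *ICML*, 1994.

M. L. Littman and C. Szepesvári. A generalized reinforcement-learning model: Convergence and applications. *ICML*, 1996.

P. Protter and M. J. Sharpe. Martingales with given absolute value. *Annals of Probability*, 1979.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.

L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 1953.

A. Sidford, M. Wang, L. F. Yang, and Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. *AISTATS*, 2020.

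K. Zhang, S. M. Kakade, T. Başar, and L. F. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *NeurIPS*, 2020.

M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

# Supplementary Materials

## A Proof of Proposition 1

**Case $|\mathcal A|\ge2$.** Fix $x>0$ and write $z=(s,a,\mu^*(s,a))$. Let $W$ be the fixed point of the $\gamma$-contraction

$$W(s)=\max_a\ \max_{P':\,\mathrm{KL}(P'\|P(\cdot|z))\le x}\ \sum_{s'}P'(s')\{r(z,s')+\gamma W(s')\}.\tag{6}$$

The function $W$ does not depend on the data.

By Chernoff's bound, the mean of a function $g$ over $n$ samples from $F$ is at least $u$ with probability at most $\exp(-n\inf\{\mathrm{KL}(F'\|F):\mathbb E_{F'}g\ge u\})$. Hence, for each $z$, the empirical mean of $r+\gamma W$ exceeds the inner maximum in (6) with probability at most $e^{-nx}$.

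Outside an event of probability at most $|\mathcal S||\mathcal A|e^{-nx}$, the Bellman operator of the upper empirical MDP therefore maps $W$ to a function at most $W$. Monotonicity and contraction then give $\hat v^U\le W(s_1)$.

The maximizers in (6) define a policy $\pi$ and a kernel $P'$ whose value is $W$. By the chain rule, the first $t$ rounds under $P'$ have relative entropy at most $tx$ with respect to those of $(\pi,\mu^*)$ under $P$. Pinsker's inequality for each reward gives

$$W(s_1)\le v+\sum_t\gamma^{t-1}\sqrt{2tx}=v+\Lambda\sqrt{2x}.$$

Taking $x=(\ln|\mathcal S\times\mathcal A|+u^2)/n$ yields

$$\mathbb P\big(\hat v^U-v>\Delta_U+u\Lambda\sqrt{2/n}\big)\le e^{-u^2}.$$

Integration over $u\ge0$ bounds the required expectation by $\Lambda\sqrt{\pi/(2n)}\le2\Lambda/\sqrt n$.

**Case $|\mathcal A|=1$.** The upper MDP is a Markov chain with true value $v$. Let $D_i$ collect the $i$-th sample of every triple, so $D_1,\dots,D_n$ are i.i.d. Let $g_t(D_{i_1},\dots,D_{i_t})$ be the reward in round $t$ when round $u$ uses the transition recorded in $D_{i_u}$. The expected reward in round $t$ of the empirical chain is the average of $g_t$ over all index tuples.

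For $t\le n$, the average over distinct indices is a U-statistic whose mean is the true expected reward. A U-statistic of order $t$ with kernel bounded by one has variance at most $t/n$ (Hoeffding, 1948). The fraction of tuples with a repeated index is at most $t^2/(2n)$.

The expected absolute error in round $t$ is thus at most $\sqrt{t/n}+t^2/n$. For $t>n$, this bound exceeds $2$ and holds trivially. Summing, with $\sum_t\gamma^{t-1}t^2\le2H^3$, gives $\mathbb E|\hat v^U-v|\le\Lambda/\sqrt n+2H^3/n$. □

## B Proof of Proposition 2

Draw the data conditionally on $\mathcal E$, and follow a deterministic optimal policy of the upper empirical MDP. In round $u$, choose $a_u$ and reveal the whole block $X_u\in\mathcal S^n$ of samples at $z_u=(s_u,a_u,\mu^*(s_u,a_u))$. Then draw an independent uniform index $I_u$ and move to $s_{u+1}=X_u(I_u)$. This play has expected total reward $\mathbb E[\hat v^U|\mathcal E]$.

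The triples $z_u$ are distinct because they lie in different layers. Hence any particular record $(a_u,X_u,I_u)_{u\le t}$ has probability at most

$$\frac1{\mathbb P(\mathcal E)}\prod_{u\le t}\frac1nP^{\otimes n}(X_u|z_u).$$

Compare it with a reference process that uses uniform actions, fresh blocks, and uniform indices. The likelihood ratio is at most $|\mathcal A|^t/\mathbb P(\mathcal E)$.

Let $\mathcal G_u$ consist of the record before round $u$ together with $a_u$. The chain rule, after dropping the nonnegative terms for actions and indices, gives

$$\sum_{u\le t}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_u|\mathcal G_u)\,\|\,P^{\otimes n}(\cdot|z_u)\big)\le t\ln|\mathcal A|+\ln\frac1{\mathbb P(\mathcal E)}.$$

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. The conditional law of $s_{u+1}$ is the average of the $n$ marginals of $X_u$. By convexity, the $u$-th summand is therefore at least

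$$n\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(s_{u+1}|\mathcal G_u)\,\|\,P(\cdot|z_u)\big).$$

By convexity again, this can only decrease if $\mathcal G_u$ is replaced by $(s_1,a_1,\dots,s_u,a_u)$, which still determines $z_u$.

Let $\tilde\pi$ choose $a_u$ from its conditional law given $(s_1,a_1,\dots,s_u)$ in our play. The action terms in the chain rule for $\mathrm{KL}(\hat{\mathsf M}_t\|\mathsf M_t)$ then vanish, and the transition terms are those just bounded. This proves (3).

Since $\tilde\pi$ earns at most $v$ against $\mu^*$, Pinsker's inequality gives

$$\mathbb E[\hat v^U|\mathcal E]-v\le\Delta_U+T\sqrt{2\ln(1/p)/n},\qquad p:=\mathbb P(\mathcal E).$$

Take $\mathcal E=\{\hat v^U>v+\Delta_U\}$. If $p=0$, the last claim is trivial. Otherwise, subtract $\Delta_U$, multiply by $p$, and use $p\sqrt{2\ln(1/p)}\le1$. □

## C Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* For the maximum, place the zero uniformly and label the other inputs $-1$. For the minimum, label them $+1$. For the median, use a uniform arrangement of one zero and $m-1$ labels of each sign. Definition 3 holds by symmetry.

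For a composition, draw an outer pivot and an independent inner pivot $\xi_i$ for each block $i$. Label block $i$ by $\xi_i^-$, $\xi_i$, or $\xi_i^+$, according as its outer label is $-1$, $0$, or $+1$. Condition (i) is immediate.

After the zero is replaced by $-1$, every block with outer label $-1$ is an independent copy of $\xi^-$, whichever block contained the zero. Given all labels, that block is therefore uniform among the outer candidates. The position within it is uniform among its inner candidates. The candidate counts multiply, which proves (ii). The proof of (iii) is the same. □

*Proof of Lemma 2.* By convexity of total variation, it suffices to condition on $\zeta^-$. Put $m=m_U$. The likelihood ratio of $\mathsf P_0$ to $\mathsf P_-$ is then $\bar L=m^{-1}\sum_{i=1}^mL_i$, where $L_i$ is $F_0/F_-$ evaluated at the observation of the $i$-th candidate. Under $\mathsf P_-$, the $L_i$ are i.i.d. with mean one.

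Let $\tau=m^{1-\eta/2}$ and $\beta=F_0(F_0/F_->\tau)$. Chebyshev's inequality gives $\beta=O(1/\ln m)$. The variable $L_i\mathbf 1\{L_i\le\tau\}$ has mean $1-\beta$ and variance at most $\tau$. The remaining part of $L_i$ is nonnegative with mean $\beta$. Thus

$$\mathrm{TV}=\tfrac12\mathbb E|\bar L-1|\le\beta+\tfrac12\sqrt{\tau/m}\to0.$$

Conditioning on $\zeta^+$ proves the other statement. □

## D Proof of Proposition 3

Set

$$x_-=-\sqrt{\frac{2(1-2\eta)\ln m_U}{\lambda n}},\qquad x_+=\sqrt{\frac{2(1-2\eta)\ln m_L}{\lambda n}}.$$

If $\ln m_U<\sqrt{\ln(m_Um_L)}$, set $x_-=0$ instead, and treat $x_+$ likewise. This changes $x_+-x_-$ by a factor $1+o(1)$. Since $x_\pm\to0$ and $K$ is fixed, the probabilities (4) eventually lie in $(0,1)$.

Under the prior $c\in\{-,+\}$, label each gadget by an independent copy of $\zeta^c$. The reward function is the same in all of these games.

**Values.** First consider the game in which every input has label $c$. Actions are then irrelevant. Let $Y_j$ be the sign after the $j$-th gadget, with $Y_0=0$. By (4),

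$$\mathbb E[\sqrt j\,Y_j\mid Y_{j-1}]=\sqrt{j-1}\,Y_{j-1}+x_c.$$

Hence $\mathbb EY_j=x_c\sqrt j$, and $\mathbb E[Y_i|Y_j]$ is increasing in $Y_j$ for $i\ge j\ge1$. The reward in round $t$ is $Y_{J_t}$, and the exit times are independent of the signs. Entering $(j+1,+1)$ is therefore at least as valuable as entering $(j+1,-1)$, and the initial value is

$$v_c=x_c\sum_t\gamma^{t-1}\mathbb E\sqrt{J_t}=x_c\sqrt\lambda\,\Lambda'.\tag{7}$$

Every game in prior $c$ has the same root values as this game, by backward induction on $j$. Suppose the claim holds at level $j+1$. Let $W_+\ge W_-$ be the values of entering its two roots, including the immediate reward. An exit state $s$ of $(j,y)$ satisfies

$$V^*(s)=(1-\lambda)\{y+\gamma V^*(s)\}+\lambda W_-+\lambda(W_+-W_-)\max_a\min_b p_{j,y}\big(\zeta^c(s,a,b)\big).$$

Its value is thus a nondecreasing function of the max-min of its labels, and this function is the same for all exit states of the gadget. All paths from the root to an exit state have the same length and rewards. Since nondecreasing functions commute with max and min, the root value depends only on $f(\zeta^c)=c$.

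This completes the induction, and (7) gives the stated gap.

**Indistinguishability.** Fix a gadget $(j,y)$, and let $F_c$ be the law of the $n$ samples at an input with label $c$. The number $p=p_{j,y}(0)$ satisfies $p(1-p)=1/(4j)$, and label $c$ shifts it by $x_c/(2\sqrt j)$. Self-loops contribute nothing to the log-likelihood ratio. Under $F_0$, the variable $\ln(F_0/F_c)$ therefore has mean

$$n\lambda\,\mathrm{kl}\big(p\,\|\,p_{j,y}(c)\big)=(1+o(1))\,n\lambda x_c^2/2$$

and variance $O(n\lambda x_c^2)$.

If $x_c=0$, then $\mathsf P_c=\mathsf P_0$. Otherwise, the corresponding pivot parameter tends to infinity, and Lemma 2 applies. The triangle inequality through $\mathsf P_0$ gives $\mathrm{TV}(\mathsf P_-,\mathsf P_+)\to0$.

There are $2K-1$ independent gadgets, and all other data are identical under the two priors. The total distance is thus $o(1)$. □

## E Proof of Theorem 2 and Corollary 1

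For the two priors of Proposition 3, every estimator satisfies

$$\mathbb E_-|\tilde v-v_-|+\mathbb E_+|\tilde v-v_+|\ge(v_+-v_-)(1-\mathrm{TV}).$$

Hence $\mathcal R\ge(1-o(1))(v_+-v_-)/2$. It remains to make $\liminf(v_+-v_-)/(\Delta_U+\Delta_L)$ arbitrarily close to one. Unused states are made absorbing. In each case below, the hypotheses of Proposition 3 follow from Assumption 1, and $\eta$ is sent to zero last.

**Regime (i).** Let $m$ be the largest power of two not exceeding $|\mathcal S|/(\ln|\mathcal S|)^2$. Then $\ln m\sim\ln|\mathcal S|$.

Suppose first that $|\mathcal A|,|\mathcal B|\ge2$. Ajtai et al. (1983) proved that $M$ numbers can be sorted by a network with $O(\ln M)$ layers of disjoint comparators. Take $M=2m-1$, and create one state for each wire at each layer. Play moves from the median output toward the input wires, which are the exit states. The user chooses the predecessor at a maximum output, and the adversary chooses it at a minimum output. A wire with no comparator has a forced move.

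This gadget has $d=O(\ln|\mathcal S|)$ and $O(m\ln m)=o(|\mathcal S|)$ states, so $2K-1$ copies fit. By Lemma 1, it has an $(m|\mathcal A|,m|\mathcal B|)$-pivot.

If $|\mathcal B|=1$, use instead a binary tree of maxima over $m$ exit states, which has an $(m|\mathcal A|,1)$-pivot. The case $|\mathcal A|=1$ is symmetric. In all cases,

$$\Lambda\,\frac{\sqrt{2\ln m_U}+\sqrt{2\ln m_L}}{\sqrt n}\sim\Delta_U+\Delta_L.$$

Fix an integer $\theta$, and put $\lambda=\theta/H$ and $K=\theta^2$. Each gadget lasts $d=o(H)$ rounds plus an independent geometric time with mean $H/\theta$. Thus $J_{\lceil uH\rceil}$ converges in law to $\min(K,N_{\theta u})$, where $N_{\theta u}$ is Poisson with mean $\theta u$. Dominated convergence gives

$$\frac{\Lambda'}{H^{3/2}}\to\int_0^\infty e^{-u}\,\mathbb E\sqrt{\min(\theta,N_{\theta u}/\theta)}\,du.$$

By the law of large numbers and Fatou's lemma, the lower limit of this integral as $\theta\to\infty$ is at least $\int_0^\infty e^{-u}\sqrt u\,du=\sqrt\pi/2$. This is the limit of $\Lambda/H^{3/2}$.

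**Regime (ii).** Use a single exit state and $\lambda=1$. The pivot parameters are $(|\mathcal A|,|\mathcal B|)$, and $J_t=\min(t,K)$. Hence $\Lambda'\to\Lambda$ as $K\to\infty$. The contribution of $\ln|\mathcal S|$ to $\Delta_U+\Delta_L$ is negligible by assumption.

**Regime (iii).** Put $\ell=\lfloor T/K\rfloor$ and use a complete game tree lasting $\ell$ rounds, so that $d=\ell-1$. Lemma 1 gives an $(|\mathcal A|^\ell,|\mathcal B|^\ell)$-pivot. Since $J_t=\min(\lfloor t/\ell\rfloor,K)$,

$$\sqrt\ell\,\Lambda'\ge\ell^{3/2}\sum_{j=1}^{K-1}\sqrt j\ge\tfrac23\{\ell(K-1)\}^{3/2}\sim(1-1/K)^{3/2}\Lambda.$$

Letting $K\to\infty$ completes the proof of Theorem 2. □

*Proof of Corollary 1.* Regimes (i) and (iii) are preserved when either action set is replaced by a singleton. Theorem 2 then gives $\mathcal R(|\mathcal A|,1)\sim\Delta_U/2$ and $\mathcal R(1,|\mathcal B|)\sim\Delta_L/2$, which proves the addition law.

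For $\hat v$, the upper bound follows from (2) and Propositions 1 and 2. For the lower bound, put $\Delta=\Delta_U+\Delta_L$. Under the prior $+$, those propositions and Markov's inequality give $\hat v\ge v_+-\Delta_L-o(\Delta)$ with probability $1-o(1)$. By indistinguishability, the same event has probability $1-o(1)$ under the prior $-$. Hence

$$\mathbb E_-|\hat v-v_-|\ge v_+-v_--\Delta_L-o(\Delta).$$

Since $(v_+-v_-)/\Delta$ can be made arbitrarily close to one, the worst-case risk is at least $\Delta_U-o(\Delta)$. Exchanging the priors gives $\Delta_L-o(\Delta)$. □

## F Proof of Theorem 3

**Upper bound.** Fix $u\in(v_-,v_+)$. Suppose that $v\le v_-$ and that $\mathcal E=\{\hat v\ge u\}$ has positive probability. By (2), the play in Proposition 2 wins with probability at least $u$. The pair $(\tilde\pi,\mu^*)$ wins with probability at most $v_-$. Applying data processing to (3) with $t=T$ gives

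$$\mathbb P(\hat v\ge u)\le|\mathcal A|^Te^{-n\,\mathrm{kl}(u\|v_-)}.$$

Likewise, if $v\ge v_+$, then $\mathbb P(\hat v\le u)\le|\mathcal B|^Te^{-n\,\mathrm{kl}(u\|v_+)}$.

If $|\mathcal B|\ge2$, take $u=q$. By (5), the two bounds are at most $|\mathcal A|^{-\eta T}$ and $|\mathcal B|^{-\eta T}$. If $|\mathcal B|=1$, then $q=v_+$, and a fixed $u<v_+$ sufficiently close to $v_+$ makes both bounds vanish.

**Lower bound.** Use one complete $T$-round tree with its $(|\mathcal A|^T,|\mathcal B|^T)$-pivot. An input labeled $-1$, $0$, or $+1$ leads to a win with probability $v_-$, $q$, or $v_+$, respectively. The labelings $\zeta^\pm$ give games of value exactly $v_\pm$.

By (5), the log-likelihood ratios in Lemma 2 have means at most $(1-\eta)T\ln|\mathcal A|$ and $(1-\eta)T\ln|\mathcal B|$. Their variances are $O(T)$. Both $\mathsf P_-$ and $\mathsf P_+$ are therefore within $o(1)$ of $\mathsf P_0$ in total variation; when $|\mathcal B|=1$, we have $\mathsf P_+=\mathsf P_0$. The two error probabilities of any test sum to at least $1-\mathrm{TV}(\mathsf P_-,\mathsf P_+)=1-o(1)$. □
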